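# Algorithmic Regularization under Adversarial Batches: A Sharp Threshold in Over-parameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on $UU^\top$ from a small initialization recovers a low-rank matrix $X^\star$ from few measurements. We ask whether the choice of mini-batches can override this regularization, and we find a sharp threshold.

Concretely, fix a correctly labeled Gaussian training set, and let an adversary select a fraction $p$ of it at each step. If $X^\star$ has condition number at most 2, there is an explicit critical fraction $p^\star$. Above it, every schedule recovers $X^\star$. Below it, for every sufficiently small initialization and step size, some schedule converges to zero training error near any prescribed low-rank PSD matrix orthogonal to $X^\star$. In rank one, $p^\star\approx0.565$. For a rank-$r$ projection, withholding a fraction of order $1/(\sqrt r\log r)$ is enough.

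For the same matrices, we also show that the optimal restricted isometry constant for time-varying batches is $\sigma_r(X^\star)/(\sqrt2\|X^\star\|_F)$.

## 1 Introduction

An over-parameterized model has many solutions with zero training error, and the training algorithm selects one of them. Matrix sensing is a basic non-convex example. Following a conjecture of Gunasekar et al. [1], Li, Ma and Zhang [2] proved that factorized gradient descent from a small initialization selects the low-rank ground truth under the restricted isometry property (RIP).

Two remarks in [2] lead to our question. The first is that the analysis covers stochastic gradient descent when each batch meets the RIP requirement. The second is that, for random measurements, the iterates do not appear to lie on any label-independent manifold. In linear least squares such a manifold exists, and the same holds for commuting measurements in the limit of small steps. It is preserved by every batch and contains only one interpolant. In those models the batches can delay convergence, but they cannot change which interpolant is found. *Without the manifold, can the choice of batches change the solution?*

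We show that it can, even when every batch contains almost all the data, and we locate the transition.

### 1.1 Setup and Main Results

Let $X^\star\in\mathbb R^{d\times d}$ be positive semidefinite (PSD) of rank $r<d$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_r>\sigma_{r+1}=0$. For $i\le m$, let $A_i=(Q_i+Q_i^\top)/2$, where the $Q_i$ have independent standard normal entries. The labels are $y_i=\langle A_i,X^\star\rangle$.

Fix $p\in(0,1)$. A *batch* is a subset of $[m]$ of size $\lceil pm\rceil$. A *schedule* is any sequence of batches $B_0,B_1,\dots$, and it may depend on the data. Starting from $U_0=\alpha O$ with $O$ a $d\times d$ orthogonal matrix, we take gradient steps on the squared loss of the current batch:
$$U_{t+1}=\big(I+\eta\,\mathcal M_{B_t}(X^\star-X_t)\big)U_t,\qquad X_t=U_tU_t^\top,\qquad \mathcal M_B(\Delta)=\frac1{|B|}\sum_{i\in B}\langle A_i,\Delta\rangle A_i. \tag{1.1}$$

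The power of the adversary is measured by an angle. A *$p$-weight* is a random variable $\omega$ with $0\le\omega\le1/p$ and $\mathbb E\omega=1$. For independent standard normal $g,g'$, define
$$\tan\phi_p=\max_{p\text{-weights }\omega}\frac{\mathbb E[\omega gg']}{\mathbb E[\omega g^2]},\qquad \delta(p)=\sin\phi_p .$$
The function $\delta(p)$ decreases continuously from 1 to 0. We compare it with
$$\delta_-=\frac{\sigma_r}{\sqrt2\,\|X^\star\|_F},\qquad \delta_+=\frac{\max_{k\le r}(\sigma_k-\sigma_{k+1})}{\sqrt2\,\|X^\star\|_F}.$$
Constants $c,C>0$ depend only on $\sigma_1,\dots,\sigma_r$ and on fixed parameters such as $p$. They never depend on $d,m,\alpha,\eta$.

**Theorem 1.1 (Recovery).** *Suppose $\delta(p)<\delta_-$ and $m\ge Cd$. With probability at least $1-e^{-cm}$, for every schedule, every $\eta\le c$ and every $\alpha\le(2d)^{-C}$,*
$$\|X_t-X^\star\|_F\le\alpha^c\qquad\text{whenever}\quad C\log(1/\alpha)\le\eta t\le\alpha^{-c}. \tag{1.2}$$

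**Theorem 1.2 (Steering).** *Suppose $\delta(p)>\delta_+$ and fix $R\ge2$. Let $Y$ be any PSD matrix with $YX^\star=0$ whose rank and Frobenius norm are at most $R$. Let $Cd\le m\le d^2/\log^8d$. With probability tending to 1 as $d\to\infty$, there are data-dependent $\alpha_0,\eta_0,T_0>0$ with the following property.*

*For all $\alpha\le\alpha_0$ and $\eta\le\eta_0$, there is a schedule under which $X_t$ converges to a matrix that fits all $m$ labels exactly, and*
$$\|X_t-Y\|_F\le \frac{C\sqrt m\,\log^{3.5}d}{d}=o(1)\qquad\text{whenever}\quad \eta t\ge T_0\log(1/\alpha).$$

We have $\delta_-=\delta_+$ whenever $\sigma_r$ is the largest gap in the spectrum. This includes every $X^\star$ with condition number $\kappa\le2$, and also spectra such as $(r,r-1,\dots,1)$. The two theorems then meet at the unique $p^\star$ with $\delta(p^\star)=\delta_-$.

In rank one the equation is $\phi_p=45^\circ$, and numerical integration gives $p^\star\approx0.565$. For a rank-$r$ projection, Lemma 2.1 gives $1-p^\star\sim\sqrt2/(\sqrt r\log r)$ as $r\to\infty$. For large $r$, therefore, omitting 1% of the examples at each step is enough to replace the learned model. No example is added or relabeled.

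Both theorems have limits. As in [2], Theorem 1.1 covers a long but finite time window. Theorem 1.2 is an existence result, and we do not bound $\alpha_0$ or $\eta_0$.

**Insights of the analysis.** Near the origin, (1.1) multiplies $U_t$ by a product of non-commuting matrices chosen by the adversary. If no batch can close the spectral gap at $\sigma_r$, all these matrices preserve a common cone, which forces the signal to emerge first. If every gap can be closed, their products approximate *every* matrix of positive determinant. The adversary can then exchange the prescribed initialization for any other small one.

### 1.2 Extensions to RIP Batches and Polynomial Initialization

A family of measurements has $(k,\delta)$-RIP if its operator $\mathcal M$ satisfies $|\langle\mathcal M\Delta,\Delta\rangle-\|\Delta\|_F^2|\le\delta\|\Delta\|_F^2$ for all symmetric $\Delta$ of rank at most $k$. In the next theorem, each step may use an arbitrary correctly labeled family.

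**Theorem 1.3.** *Fix $\delta\in(0,1)$, and let $\eta\le c$ and $\alpha\le(2d)^{-C}$.*

*(a) If $\delta<\delta_-$ and every family has $(4r,\delta)$-RIP, then (1.2) holds.*

*(b) If $\delta>\delta_+$ and $d\ge C$, some periodic sequence of families with $(d,\delta)$-RIP keeps $\|X_t\|\le C\alpha^2$ for all $t$.*

For Gaussian batches, the guarantee of Theorem 1.1 already fails beyond the threshold with a constant step size and a polynomially small initialization.

**Theorem 1.4.** *Suppose $\delta(p)>\delta_+$ and fix any $\Lambda>0$. Let $d\ge C$ and $m\ge Cd$. With probability at least $1-e^{-cm}$, for all $\eta\le c$ and $\alpha\le d^{-2}$, some schedule keeps $\|X_t\|\le\alpha$ for all $\eta t\le\Lambda\log(1/\alpha)$.*

**Organization.** Section 2 collects tools and related work, and Section 3 explains the rank-1 case. Sections 4–6 derive the theorems from several propositions, which are proved in the appendices.

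**Notations.** We write $\mathbb S^d$ for the symmetric matrices, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Angles between matrices use the trace inner product. Matrix-valued $O(\cdot)$ terms are in spectral norm. The $k$-th largest eigenvalue is $\lambda_k$, the projection onto a subspace $\mathcal V$ is $P_{\mathcal V}$, and $[v]$ is the line through $v$. We set $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$ and $\rho(X)=y-\mathcal A(X)$.

## 2 Preliminaries and Related Work

For $\omega\in\mathbb R^m$, let $\mathcal M_\omega(\Delta)=\frac1m\sum_i\omega_i\langle A_i,\Delta\rangle A_i$. Let $\Omega_p$ be the set of vectors in $[0,1/p]^m$ with average 1. The directions available to the adversary, and their population versions, form the compact convex sets
$$\widehat{\mathcal Z}_p(\Delta)=\{\mathcal M_\omega(\Delta):\omega\in\Omega_p\},\qquad \mathcal Z_p(\Delta)=\{\mathbb E[\omega\langle A_1,\Delta\rangle A_1]:\omega\text{ a $p$-weight}\}.$$
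Put $\|G\|_\circ=\max\{\|G\|,|\operatorname{tr}G|/\sqrt d\}$. The next two lemmas are proved in Appendix C.

**Lemma 2.1.** *Let $\|\Delta\|_F=1$. The cone generated by $\mathcal Z_p(\Delta)$ consists exactly of the matrices within angle $\phi_p$ of $\Delta$, and $c\le\langle Z,\Delta\rangle\le1/p$ for $Z\in\mathcal Z_p(\Delta)$. The function $\delta(p)$ is continuous and strictly decreasing, $\delta(0+)=1$, and $\delta(1-\theta)\sim\theta\log(1/\theta)$ as $\theta\to0$.*

**Lemma 2.2.** *Fix $\varepsilon>0$ and let $m\ge Cd$. The following hold with probability at least $1-e^{-cm}$.*

*(a) For all $q\in[p,1)$ and all $\Delta\in\mathbb S^d$ of rank at most $2r$ with $\|\Delta\|_F=1$, the sets $\widehat{\mathcal Z}_q(\Delta)$ and $\mathcal Z_q(\Delta)$ are within Hausdorff distance $\varepsilon$ in $\|\cdot\|_\circ$.*

*(b) $\|\sum_iv_iA_i\|_\circ\le2\sqrt m\,\|v\|$ for all $v\in\mathbb R^m$.*

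Our recovery proof uses a weak form of RIP, in which the scale may depend on the argument.

**Definition 2.3.** A linear map $\mathcal M$ on $\mathbb S^d$ is *$(\delta,L)$-regular* if, for each $\Delta$ of rank at most $2r$, there is $s\in[1/L,L]$ such that
$$|\langle\mathcal M\Delta-s\Delta,T\rangle|\le s\delta\|\Delta\|_F\|T\|_F\qquad\text{for all }T\in\mathbb S^d\text{ of rank at most }2r.$$

By polarization, $(4r,\delta)$-RIP implies $(\delta,1)$-regularity. For $\delta<1$, decomposing into rank-one terms shows that a regular map satisfies $\|\mathcal MN\|\le2L\|N\|_*$ for all $N$.

The steering proof uses two results from geometric control.

**Theorem 2.4.** *(a) [11] If a set of matrices generates the Lie algebra $\mathfrak{sl}_d(\mathbb R)$, then the semigroup generated by their exponentials $e^{tG}$, $t\ge0$, has nonempty interior in $SL_d(\mathbb R)$.*

*(b) [12, 13] A subsemigroup of $SL_d(\mathbb R)$ that has nonempty interior and acts transitively on the lines of $\mathbb R^d$ equals $SL_d(\mathbb R)$.*

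### 2.1 Related Work

**Small initialization.** Stöger and Soltanolkotabi [3] sharpened [2] and treated random initialization. The closest result to Theorem 1.3 is due to Wind [4]. For asymmetric factorization, Wind allows the measurements to change adversarially, provided the RIP constant is $O(1/(\kappa^2\sqrt r))$. Our constant satisfies $\delta_-\ge1/(\kappa\sqrt{2r})$ and comes with a converse. On the other hand, [4] has explicit error exponents and needs RIP only of order $r+1$. The counterexamples to norm minimization in [5, 6] use specially designed measurements.

**Non-commutativity and data order.** Gunasekar et al. [1] observed that commutators enlarge the reachable set when residuals are treated as free controls; see also [7]. Our adversary cannot choose the residuals or even their signs. Choosing examples to influence a learner is the subject of iterative machine teaching [8] and of the ordering attacks of Shumailov et al. [9]. The backdoor attack in [9] selects clean batches that imitate a poisoned gradient, whereas our batch gradients stay close to the true one. Xu, Gu and Fang [10] show that batches from heterogeneous environments can help matrix sensing.

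**Borrowed techniques.** Invariant cones of quadratic forms are classical in hyperbolic dynamics [14]. The Schur complement splitting in Section 4 is the signal and noise decomposition of [3]. The sets $\mathcal Z_p$ are zonoid trimmed regions [15].

## 3 Proof Overview and Rank-1 Case

This section is informal. Let $X^\star=uu^\top$ with $\|u\|=1$. Near the origin, the dynamics is approximately $\dot U=GU$, where the adversary chooses $G$ within angle $\phi_p$ of $uu^\top$. The closest matrices to $uu^\top$ with a repeated top eigenvalue are $\frac12(uu^\top+vv^\top)$ for unit $v\perp u$. They lie at $45^\circ$.

If $\phi_p<45^\circ$, no available $G$ can move a vector out of the cone $\{x:\langle x,u\rangle^2\ge\|x\|^2/2\}$. The signal grows inside this cone and outpaces all other directions.

If $\phi_p>45^\circ$, then $G$ can act on $\operatorname{span}(u,v)$ as a scalar plus any small symmetric matrix. The adversary can turn the growing direction $u$ into $v$ and then shrink it. With Theorem 2.4, this gives full control near the origin.

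It remains to travel from the origin to a bad interpolant. We find one, $\bar X=Y+E$, whose range lies in a narrow spectral window of an available $G$. The path $e^{tG}\bar Xe^{tG}$, $t<0$, is then almost a ray. Along it the residuals remain almost proportional to the labels, so $G$ remains available.

## 4 Proof Outline for Recovery

Assume that every step uses a $(\delta,L)$-regular operator with $\delta<\delta_-$. Rescale so that $\sigma_r=1$, and choose coordinates with $X^\star=\operatorname{diag}(\Sigma,0)$. Let $F=\|X^\star\|_F$. Since $\sqrt2\delta F<1$, we can fix $\gamma>0$ such that $\nu=\delta(F+3\gamma)$ satisfies $\sqrt2\nu\le1-2\gamma$. Define
$$J=\operatorname{diag}(I_r,-I_{d-r}),\qquad H_t=U_t^\top JU_t .$$
The first proposition says that the positive eigenvalues of $H_t$ grow faster than the negative ones.

**Proposition 4.1.** *There is $c_0>0$ with the following property. Let $a,b>0$, $\eta\le c_0$ and $d\sqrt b\le c_0$. Suppose*
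$$\|X_t-X^\star\|_F\le F+2\gamma,\qquad\lambda_r(H_t)\ge a,\qquad H_t\succeq-bI.$$
*Then for some $\theta\in[1,1+C\eta]$, the same three inequalities hold at time $t+1$ with*
$$a'=\min\{\gamma/6,\ (1+c\eta)\theta a\},\qquad b'=\theta b.$$

For a PSD matrix $X$ with invertible upper block $M=X_{11}$, put $K=X_{21}M^{-1}$ and $N=X_{22}-KMK^\top$. Define
$$V(X)=\operatorname{tr}(\Sigma^{-1}M)-\log\det(\Sigma^{-1}M)-r+2\operatorname{tr}X_{22}.$$
The second proposition shows that $V$ is a potential for all regular operators at once.

**Proposition 4.2.** *Fix $C_1$. Suppose $\eta\le c$ and that $X=X_t$ has $C_1^{-1}I\preceq M\preceq C_1I$, $\|K\|^2\le1.1$ and $\operatorname{tr}N\le1$. Let $\Delta=X^\star-X+\operatorname{diag}(0,N)$. Then $V(X_t)\asymp\|\Delta\|_F^2+\operatorname{tr}N$, and*
$$V(X_{t+1})\le V(X_t)-c\eta\|\Delta\|_F^2+C\eta(\operatorname{tr}N)^2 .$$

The two are linked by the implication
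$$\lambda_r(H_t)\ge a,\quad H_t\succeq-bI\quad\Longrightarrow\quad M\succeq aI,\quad N\preceq bI,\quad\|K\|^2\le1+b/a. \tag{4.1}$$
Indeed, after an orthogonal change of columns, $U_t=\begin{pmatrix}M^{1/2}&0\\KM^{1/2}&N^{1/2}\end{pmatrix}$. Then $H_t\preceq\operatorname{diag}(M,0)$, and the diagonal blocks of $H_t$ are $M^{1/2}(I-K^\top K)M^{1/2}$ and $-N$.

**Proof of Theorems 1.1 and 1.3(a).** We first check regularity for Gaussian batches. For $\Delta$ as in Lemma 2.2, we have $\mathcal M_B\Delta=Z+O(\varepsilon)$ with $Z\in\mathcal Z_p(\Delta)$. Set $s=\|Z\|_F^2/\langle Z,\Delta\rangle$. By Lemma 2.1, $s\asymp1$ and $\|Z-s\Delta\|_F\le s\delta(p)$. Every batch is therefore $(\delta(p)+C\varepsilon,C)$-regular, and we choose $\varepsilon$ so that $\delta(p)+C\varepsilon<\delta_-$. It remains to prove (1.2) for regular operators.

*Growth.* Iterate Proposition 4.1 from $a_0=b_0=\alpha^2$, and let $t_1$ be the first time that $a_t=\gamma/6$. For $t<t_1$,
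$$b_t\le\min\{\alpha^2e^{C\eta t},\ a_t(1+c\eta)^{-t}\}\le\alpha^{4c_1}$$
for some constant $c_1>0$. Since $\alpha\le(2d)^{-C}$, the hypothesis $d\sqrt{b_t}\le c_0$ persists. The growth of $a_t$ gives $\eta t_1\le C\log(1/\alpha)$.

*Convergence.* Continue until $t_2=t_1+\lceil c_2\log(1/\alpha)/\eta\rceil$, with $c_2$ so small that $b_t\le\alpha^{2c_1}$ throughout. By (4.1), Proposition 4.2 applies on $[t_1,t_2]$ with $\operatorname{tr}N\le\alpha^{c_1}$. Thus $V(X_{t_1})\le C$ and
$$V(X_{t+1})\le(1-c\eta)V(X_t)+C\eta\alpha^{c_1}.$$
Hence $V(X_{t_2})\le\alpha^{c_3}$ for some $c_3>0$.

*Persistence.* When $V$ is below a small constant, $M$ is close to $\Sigma$, $K$ is small, and $\operatorname{tr}N\le V$. Proposition 4.2 then gives $V(X_{t+1})\le V(X_t)+C\eta V(X_t)^2$. So $V(X_t)\le2\alpha^{c_3}$ while $\eta(t-t_2)\le\alpha^{-c_3}/(4C)$. Finally, $\|X_t-X^\star\|_F\le C\sqrt{V(X_t)}$. ∎

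## 5 Proof Outline for Steering

Rescale so that $\|X^\star\|_F=1$. Fix $p<p_1<q<1$ and an angle $\phi$ with $\arcsin\delta_+<\phi<\phi_q$.

Call $\omega\in\mathbb R^m_{\ge0}$ *admissible* if $\max_i\omega_i\le\sum_i\omega_i/\lceil pm\rceil$. These vectors are exactly the nonnegative combinations of batch indicators. An *admissible path* is a solution, on a compact time interval, of
$$\dot X=GX+XG,\qquad G=\frac1m\sum_i\omega_i(t)\rho_i(X)A_i,$$
with piecewise continuous admissible weights.

**Tracking.** Suppose an admissible path leads from $X$ to $X'$, and fix a neighborhood of $X'$. Then for all small $\eta$, some schedule of $O(1/\eta)$ steps maps a fixed neighborhood of $X$ into it.

To see this, approximate the weights by piecewise constant ones. On each piece, the Lie–Trotter formula approximates the flow by a composition of single-batch flows. Up to $O(\eta^2)$ per step, (1.1) is Euler's scheme for those flows. All three approximations are locally uniform in the starting point.

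Let $\mathcal C$ be the cone generated by $\Omega_{p_1}$, and let $\mathcal K=\{\mathcal M_\omega(X^\star):\omega\in\mathcal C\}$. Because $p_1>p$, we have for large $m$:

(S) A vector in $\mathcal C$ stays admissible when its coordinates are multiplied by positive factors whose ratios are at most $1+c$.

Call a convex cone in $\mathbb S^d$ *$(\phi,\varepsilon)$-rich* if the following holds. For every $G_0$ within angle $\phi$ of $X^\star$ with $\frac12\le\|G_0\|_F\le2$, and every subspace $\mathcal V$ of dimension at most $r+R$, the cone contains a matrix $G$ with
$$GP_{\mathcal V}=G_0P_{\mathcal V},\qquad\operatorname{tr}G=\operatorname{tr}G_0,\qquad\|G-G_0\|\le\varepsilon .$$

**Lemma 5.1.** *For each $\varepsilon>0$ there is a constant $\tau>0$ such that, for $d\ge C$ and $m\ge Cd$, the cone $\mathcal K$ is $(\phi,\varepsilon)$-rich with probability at least $1-e^{-cm}$. The weights may be supported on $\mathcal I=\{i:|y_i|\ge\tau\}$. Almost surely, the traceless matrices in $\operatorname{span}\mathcal K$ generate $\mathfrak{sl}_d$.*

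**Proposition 5.2 (Controllability).** *For each $\phi\in(\arcsin\delta_+,\pi/2)$ there are $\varepsilon,d_0$ such that the following holds for $d\ge d_0$. Suppose a convex cone is $(\phi,\varepsilon)$-rich and the traceless matrices in its span generate $\mathfrak{sl}_d$. Then every matrix of positive determinant is a finite product of exponentials of its elements.*

From now on we use this $\varepsilon$ in Lemma 5.1. The next proposition lets the adversary choose a new initialization.

**Proposition 5.3.** *On the event of Lemma 5.1, there is a data-dependent $s_0\in(0,1/4)$ with the following property. For every PSD matrix $X'$ with $\|X'\|<s_0$ and every neighborhood of it, there are $\eta_0,T_0$ such that, whenever $\alpha^2\le s_0$ and $\eta\le\eta_0$, some schedule enters that neighborhood within $T_0\log(1/\alpha)/\eta$ steps.*

The last two propositions supply the destination and the convergence to it.

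**Proposition 5.4.** *In the setting of Theorem 1.2, with probability $1-o(1)$ there is a PSD matrix $\bar X$ such that:*

*(a) $\mathcal A(\bar X)=y$ and $\|\bar X-Y\|_F\le C\sqrt m\log^{3.5}d/d$;*

*(b) the differential of $U\mapsto\mathcal A(UU^\top)$ at $\bar X^{1/2}$ is onto;*

*(c) there is a PSD path $X(t)$, $t<0$, admissible on compact intervals, with $X(-\infty)=0$ and $X(0-)=\bar X$.*

**Proposition 5.5.** *Let $\bar X$ be an interpolant satisfying (b), and fix a ball around it. There is a neighborhood $\mathcal N$ of $\bar X$ such that, for all small $\eta$, a cyclic schedule started in $\mathcal N$ stays in the ball and converges to an interpolant.*

**Proof of Theorem 1.2.** Take $\bar X$ from Proposition 5.4, and take $\mathcal N$ from Proposition 5.5 for the Frobenius ball of radius $1/d$. Choose $t_0<t_1<0$ with $\|X(t_0)\|<s_0$ and $X(t_1)$ in the interior of $\mathcal N$. By tracking, some neighborhood of $X(t_0)$ can be mapped into $\mathcal N$ in $O(1/\eta)$ steps. Proposition 5.3 reaches that neighborhood from $\alpha^2I$. Concatenate the three schedules and enlarge $T_0$. ∎

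## 6 Periodic Schedules

Keep $\|X^\star\|_F=1$, and let $\sin\phi>\delta_+$. Apply Proposition 5.2 in the fixed dimension $d_0$ to the cone of all matrices within angle $\phi$ of $X^\star$. Write $e^{-X^\star}$ as a product of exponentials, and pad the exponents with zeros. For every $d\ge d_0$, this gives nonzero $G_1,\dots,G_n$ within angle $\phi$ of $X^\star$ such that
$$e^{G_n}\cdots e^{G_1}=I. \tag{6.1}$$
Their number and norms do not depend on $d$.

**Proof of Theorem 1.3(b).** Take $\sin\phi<\delta$. Write $G_j=h_jZ_j$, where $Z_j$ is the projection of $X^\star$ onto the line through $G_j$. Then $\|Z_j-X^\star\|_F\le\sin\phi$.

In stage $j$, take $n_j=\lceil h_j/\eta\rceil$ steps $U\mapsto(I+\eta G)U$ with $G=(e^{G_j/n_j}-I)/\eta$. Note that $\|G-Z_j\|_F\le C\eta$. By (6.1), the iterates are periodic and $\|X_t\|\le C\alpha^2$.

It remains to realize these steps by measurements. The matrix $\Delta=X^\star-X_t$ satisfies $\|G-\Delta\|_F\le\delta\|\Delta\|_F$. So some multiple $\mathcal E$ of a reflection of $\mathbb S^d$, with $\|\mathcal E\|\le\delta$, maps $\Delta$ to $G-\Delta$. A suitably scaled eigenbasis of $\mathrm{Id}+\mathcal E$ is a measurement family with operator $\mathrm{Id}+\mathcal E$, and it has $(d,\delta)$-RIP. ∎

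**Proof of Theorem 1.4.** Take $q>p$ and $\phi<\phi_q$, and write $G_j=h_jZ_j$ with $Z_j\in\mathcal Z_q(X^\star)$. Apply Lemma 2.2 with a small $\varepsilon$. The constants in this proof do not depend on $\varepsilon$.

Each $Z_j$ is within $\varepsilon$ in spectral norm of a convex combination of the matrices $\mathcal M_B(X^\star)$. Each of those is within $\varepsilon$ of a matrix of Frobenius norm at most $C$. Sample $\lceil\varepsilon^{-2}\rceil$ batches from the combination. A variance bound in Frobenius norm gives a list whose matrices average to $Z_j+O(\varepsilon)$.

While $\|X_t\|\le\alpha$, we have $\|\mathcal M_B(X_t)\|\le Cd\alpha\le\varepsilon$ for large $d$. For $\eta\le\varepsilon^3$, cycling through the $j$-th list for $\lceil h_j/\eta\rceil$ steps therefore multiplies $U$ by $e^{G_j}+O(\varepsilon)$. By (6.1), a full period multiplies it by $I+O(\varepsilon)$. Hence $\|X_t\|\le C\alpha^2e^{C\varepsilon\eta t}$. Choosing $C\varepsilon\Lambda\le1/2$ closes the induction for $\eta t\le\Lambda\log(1/\alpha)$. ∎

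## 7 Conclusions

The regularization from a small initialization survives adversarial batches as long as they cannot close the last spectral gap of the signal. Once they can close every gap, they can replace the signal.

Two questions remain open. One is the threshold for spectra with $\delta_-<\delta_+$. The other is whether convergence to a prescribed matrix can be forced with polynomially small $\alpha$ and $\eta$; in that regime we have proved only the delay in Theorem 1.4.

## Appendix A: Proofs of the Propositions in Section 4

### A.1 Proof of Proposition 4.1

We drop the index $t$ and write $G=\mathcal M(X^\star-X)$. Implicit constants do not depend on $c_0$.

Split $U$ into its first $r$ rows $U_1$ and the remaining rows $U_2$. The hypothesis gives $U_2^\top U_2\preceq U_1^\top U_1+bI$. Hence $U_2=K_0U_1+\sqrt b\,K_1$ with $\|K_0\|,\|K_1\|\le1$. Let
$$\widehat U=\binom{U_1}{K_0U_1},\qquad\widehat X=\widehat U\widehat U^\top,\qquad\Delta=X^\star-\widehat X.$$
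Then $\widehat X$ has rank at most $r$ and $\|X-\widehat X\|_*\le Cc_0$. In particular $\|\Delta\|_F\le F+3\gamma$. Regularity gives
$$G=s(\Delta+\xi)+O(c_0),\qquad|\langle\xi,T\rangle|\le\nu\|T\|_F\quad\text{for }\operatorname{rank}T\le2r. \tag{A.1}$$

*The error stays bounded.* Let $(x,v)$ be an eigenpair of $\widehat X$ with $x>0$ and $\|v\|=1$, and put $k=v^\top X^\star v$. Since $\|K_0\|\le1$, we have $k\ge1/2$. Also $\|X^\star v\|^2\ge\max\{k,k^2\}$. Therefore
$$\|\Delta v\|^2-(x-2k)=\big(x-k-\tfrac12\big)^2+\|X^\star v\|^2-k^2+k-\tfrac14\ge\tfrac12 .$$
Multiply by $2x$ and sum over the eigenpairs. With $T=\Delta\widehat X+\widehat X\Delta$, this gives
$$\langle\Delta,T\rangle\ge\operatorname{tr}\widehat X+2\big(\|\Delta\|_F^2-F^2\big). \tag{A.2}$$
In an eigenbasis of $\widehat X$ we have $T_{ij}=(x_i+x_j)\Delta_{ij}$, so $\|T\|_F^2\le2\|\widehat X\|\langle\Delta,T\rangle$.

Suppose $\|X-X^\star\|_F\ge F+\gamma$. Then (A.2) gives $\langle\Delta,T\rangle\ge\max\{c,\|\widehat X\|\}$, and so $\|T\|_F\le\sqrt2\langle\Delta,T\rangle$. By (A.1), $\langle\Delta+\xi,T\rangle\ge2\gamma c$. The squared error changes in one step by
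$$-2\eta s\langle\Delta+\xi,T\rangle+O(\eta c_0),$$
which is negative for small $c_0$. If instead the error is below $F+\gamma$, it grows by at most $C\eta\le\gamma$.

*The cone is preserved.* Let $v$ be a unit vector with $j=v^\top Jv\ge0$. Since $\|Jvv^\top+vv^\top J\|_F=\sqrt{2+2j^2}$,
$$2v^\top J(X^\star+\xi)v\ge1+j-\nu\sqrt{2+2j^2}\ge2\gamma .$$
The S-lemma [18] says that a quadratic form that is nonnegative on $\{v^\top Jv\ge0\}$ dominates $\mu J$ for some $\mu\ge0$. Hence
$$J(X^\star+\xi)+(X^\star+\xi)J\succeq\mu J+2\gamma I.$$
Testing on the first coordinate vector shows that $\mu\le C$.

Put $h=\eta s$, $\theta=1+h\mu$, $W=U^\top U$, and
$$P=(I+\eta G)(I-hX)^{-1}=I+h(X^\star+\xi)+O(hc_0).$$
Then $P^\top JP\succeq\theta J+\gamma hI$ and $U_{t+1}=PU(I-hW)$. Consequently
$$H_{t+1}\succeq(I-hW)(\theta H+\gamma hW)(I-hW)\succeq-\theta bI .$$

Let $a''=\min\{\gamma/6,(\theta+\gamma h/2)a\}$. Using $(I-hW)^{-2}\preceq I+3hW$ and $W\succeq H$, we get
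$$H_{t+1}-a''I\succeq(I-hW)\big[(\theta+\gamma h/2)H-a''I\big](I-hW).$$
The right side is nonnegative on an $r$-dimensional subspace. Thus $\lambda_r(H_{t+1})\ge a''\ge a'$. ∎

### A.2 Proof of Proposition 4.2

Under the hypotheses, both $\|\Delta\|_F^2$ and $V-2\operatorname{tr}N$ are comparable to $\|M-\Sigma\|_F^2+\|K\|_F^2$. This proves the first claim.

Let $n=\operatorname{tr}N$ and $G=\mathcal M(X^\star-X)$. Then $G=\mathcal M\Delta+O(n)$ and $\|G\|\le C(\|\Delta\|_F+n)$. With $D=G_{11}+G_{12}K$, the next upper block satisfies $M_{t+1}\succeq(I+\eta D)M(I+\eta D)^\top$. Expanding the traces and the determinant gives
$$V(X_{t+1})-V(X_t)\le-2\eta\langle G,T\rangle+C\eta n\|G\|+C\eta^2\|G\|^2, \tag{A.3}$$
where $T$ is the symmetric part of
$$\begin{pmatrix}I&0\\K&0\end{pmatrix}-\binom IKM\binom IK^{\!\top}\begin{pmatrix}\Sigma^{-1}&0\\0&2I\end{pmatrix}=\begin{pmatrix}\Delta_{11}\Sigma^{-1}&2\Delta_{12}\\K\Delta_{11}\Sigma^{-1}&2\Delta_{22}\end{pmatrix}.$$
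This matrix has rank at most $r$, so $T$ has rank at most $2r$.

Set $x=\|\Delta_{11}\Sigma^{-1/2}\|_F$, $u=\|\Delta_{21}\|_F$, $z=\|\Delta_{22}\|_F$ and $\chi=\langle\Delta_{21},K\Delta_{11}\Sigma^{-1}\rangle$. Then $|\chi|\le1.05\,xu$. Since $\Sigma\succeq I$ and $F^2\ge\sigma_1$,
$$\begin{aligned}\langle\Delta,T\rangle&=x^2+2u^2+2z^2+\chi,\\ \|T\|_F^2&\le1.55x^2+2u^2+4z^2+2\chi,\\ 2\delta^2\|\Delta\|_F^2&\le\|\Delta\|_F^2/F^2\le x^2+2u^2+z^2 .\end{aligned}$$
By the AM–GM inequality, $\delta\|\Delta\|_F\|T\|_F\le0.36\,(2\delta^2\|\Delta\|_F^2+\|T\|_F^2)$. It follows that
$$\langle\Delta,T\rangle-\delta\|\Delta\|_F\|T\|_F\ge0.082x^2+0.56u^2+0.2z^2+0.28\chi\ge0.03\,\|\Delta\|_F^2/F^2,$$
where we used $0.28|\chi|\le0.05x^2+0.45u^2$.

Regularity now gives $\langle G,T\rangle\ge c\|\Delta\|_F^2-Cn\|\Delta\|_F$. Substitute this into (A.3), and absorb the cross terms by Young's inequality. ∎

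## Appendix B: Proofs of the Statements in Section 5

### B.1 Proof of Lemma 5.1

Apply Lemma 2.2 with accuracy $\tau\le q-p_1$. By Hoeffding's inequality we may also assume $|\mathcal I^c|\le\tau m$.

Take $\omega\in\Omega_q$ and set its coordinates outside $\mathcal I$ to zero. This removes at most a fraction $\tau/q$ of its mass, so the result lies in $\mathcal C$. By Lemma 2.2(b), it changes $\mathcal M_\omega(X^\star)$ by at most $2\tau/q$ in $\|\cdot\|_\circ$. Let $\mathcal K'\subset\mathcal K$ be the closed cone given by weights supported on $\mathcal I$.

Fix $G_0$ and $\mathcal V$ as in the definition of richness, and let $\beta=\frac12\sin(\phi_q-\phi)$. Every matrix in the Frobenius ball of radius $\beta$ around $G_0$ is within angle $\phi_q$ of $X^\star$. By Lemmas 2.1 and 2.2, it is within $C\tau$ of $\mathcal K'$ in $\|\cdot\|_\circ$, with $C$ independent of $\tau$.

Let $\Pi$ be the orthogonal projection of $\mathbb S^d$ with kernel $\{E:EP_{\mathcal V}=0,\ \operatorname{tr}E=0\}$. It keeps the blocks that meet $\mathcal V$ and the scalar part of the remaining block, so $\|\Pi E\|_F\le C\|E\|_\circ$. Consider the compact convex set
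$$\big\{\Pi(G-G_0):\ G\in\mathcal K',\ \|G-G_0\|\le1,\ \|(\mathrm{Id}-\Pi)(G-G_0)\|\le\varepsilon\big\}.$$
For small $\tau$, this set comes within $\beta/2$ of every point of the sphere of radius $\beta$ in the range of $\Pi$. No hyperplane can separate it from 0, so it contains 0. This proves richness.

Almost surely, $\operatorname{span}\mathcal K=\operatorname{span}\{A_i\}$. The matrices $A_j-(\operatorname{tr}A_j/\operatorname{tr}A_3)A_3$, $j=1,2$, have a joint density on pairs of traceless symmetric matrices. So almost surely the differences $\lambda_i-\lambda_j$, $i\ne j$, of the first are distinct and nonzero, and the second has no zero entry in the eigenbasis of the first. By a Vandermonde argument, repeated commutators with the first span all off-diagonal matrix units. These generate $\mathfrak{sl}_d$. ∎

### B.2 Proof of Proposition 5.2

Let $\mathcal K_0$ be the traceless part of the cone, and let $S\subset SL_d$ be the semigroup generated by $\exp\mathcal K_0$. Let $u_1,\dots,u_{r+1}$ be orthonormal eigenvectors of $X^\star$ for $\sigma_1,\dots,\sigma_{r+1}$.

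For $k\le r$, obtain $X^{(k)}$ from $X^\star$ by replacing $\sigma_k$ and $\sigma_{k+1}$ with their mean. This is the orthogonal projection of $X^\star$ onto a hyperplane at distance $(\sigma_k-\sigma_{k+1})/\sqrt2\le\delta_+$. Its angle with $X^\star$ is therefore less than $\phi$. Choose $\beta>0$ so that every matrix within Frobenius distance $3\beta$ of $X^\star$ or of some $X^{(k)}$ qualifies as $G_0$.

For large $d$ and $\varepsilon<\beta/2$, we claim:

(∗) Suppose $\dim\mathcal V\le r+2$, and $G_1$ is supported on $\mathcal V$ and within $2\beta$ of $X^\star$ or of some $X^{(k)}$. Then some element of $\mathcal K_0$ equals $G_1$ on $\mathcal V$ and has norm less than $\beta$ on $\mathcal V^\perp$.

Indeed, cancel the trace of $G_1$ with a multiple of $P_{\mathcal V^\perp}$, which has Frobenius norm $O(d^{-1/2})$, and apply richness.

The same argument gives elements of the cone with trace $1$ and $-1$. So the hyperplane of traceless matrices meets the relative interior of the cone, and $\mathcal K_0$ spans the traceless part of its span. By Theorem 2.4(a), $S$ has nonempty interior.

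We now show that $S$ is transitive on lines.

1. *The orbit of $[u_1]$ contains $[u_{r+1}]$.* By (∗), elements of $\mathcal K_0$ act on $\operatorname{span}(u_k,u_{k+1})$ as a scalar plus any small symmetric matrix. Since $\mathcal K_0$ is a cone, $S$ induces every positive definite map on this plane, up to scale. Two such maps send $[u_k]$ to $[u_{k+1}]$. Repeat for $k=1,\dots,r$.

2. *It contains a neighborhood of $[u_{r+1}]$.* For $v$ near $u_{r+1}$, let $\mathcal V=\operatorname{span}(u_1,\dots,u_{r+1},v)$. Choose a symmetric $D$ on $\mathcal V$ with $Du_{r+1}=v-u_{r+1}$ and $\|D\|_F\le2\|v-u_{r+1}\|$. Then (∗) applies to $G_1=\log(e^{X^\star}+D)$, and $e^{G_1}u_{r+1}=v$.

3. *It is dense.* Apply (∗) to $X^\star+\beta(u_1u_1^\top-u_{r+1}u_{r+1}^\top)$. The resulting $G$ has simple top and bottom eigenvalues, with eigenvectors $u_1$ and $u_{r+1}$. The images of the neighborhood in step 2 under $e^{tG}$, $t\ge0$, cover all lines not orthogonal to $u_{r+1}$.

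4. *Every orbit is dense.* Each orbit has nonempty interior, so it contains a line not orthogonal to $u_1$. Applying $e^{tG}$ shows that its closure contains $[u_1]$. The closure is $S$-invariant, so it contains the orbit of $[u_1]$.

For any lines $x,x'$, the dense set $Sx$ meets the open set $(\operatorname{int}S)^{-1}x'$. So $S$ is transitive, and $S=SL_d$ by Theorem 2.4(b). The elements of trace $\pm1$ then supply every positive determinant. ∎

### B.3 Proof of Proposition 5.3

All constants here may depend on the data. Almost surely every $y_i\ne0$. By (S), there is $\varepsilon_0\in(0,1)$ such that the weights $\omega_iy_i/\rho_i(X)$ are admissible whenever $\omega\in\mathcal C$ and $\|X\|\le\varepsilon_0$. Hence every path $e^{tG}Xe^{tG}$ with $G\in\mathcal K$ is admissible while its norm is at most $\varepsilon_0$.

Let $S_n$ be the compact set of products of $n$ exponentials of elements of $\mathcal K$ of norm at most 1. By Proposition 5.2, these sets exhaust the matrices of positive determinant. By Baire's theorem, one of them has nonempty interior. Finitely many of its translates cover $\{g\in\mathbb S^d:\frac13I\preceq g\preceq3I\}$, so this set lies in some $S_N$.

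Put $s_0=\varepsilon_0e^{-2N}$. For every such $g$ and every $X$ with $\|X\|\le s_0$, an admissible path leads from $X$ to $gXg$.

We may assume $X'\succ0$. For large $n$, applying $g=(X'/s_0)^{1/(2n)}$ a total of $n$ times leads from $s_0I$ to $X'$. By tracking, it suffices to reach $\|X/s_0-I\|\le\varepsilon_1$ for some fixed $\varepsilon_1\in(0,1/2)$.

For $s\le s_0$, the rescaled matrix $\widetilde X=X/s$ follows the same dynamics with residual $y-s\mathcal A(\widetilde X)$. This also makes sense at $s=0$. For every $s\in[0,s_0]$ and $\frac18I\preceq\widetilde X\preceq I$, the choice $g=\widetilde X^{-1/2}$ gives an admissible path to $I$.

Apply tracking with $s$ as an extra, constant coordinate, and use compactness of the set of pairs $(s,\widetilde X)$. We obtain uniform $\eta_0,T$ such that $\|\widetilde X-I\|\le\varepsilon_1$ can be reached within $T/\eta$ steps for all $\eta\le\eta_0$.

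Start at the scale $s=4^{-j}s_0$ with $\alpha^2/s\in(1/4,1]$. After one round, $\frac18I\preceq X/(4s)\preceq I$, so we can repeat at scale $4s$. After $j+1=O(\log(1/\alpha))$ rounds, $\|X/s_0-I\|\le\varepsilon_1$. ∎

### B.4 Proof of Proposition 5.4

Each probabilistic statement below holds with probability $1-o(1)$. Set
$$\ell=\log d,\qquad\mu=\ell^{-2}\sqrt{d/m},\qquad\mathcal V=\operatorname{range}(X^\star+Y),\qquad z=\rho(Y).$$

*Choosing the direction.* By Lemma 5.1, there is $\omega\in\mathcal C$ supported on $\mathcal I$ such that $G=\mathcal M_\omega(X^\star)$ agrees on $\mathcal V$ with $X^\star+\mu P_{\operatorname{range}Y}$. These requirements involve only the matrices $A_iP_{\mathcal V}$. Choose the $\omega$ of least norm that meets them, and condition on those matrices. The compressions of the $A_i$ to $\mathcal V^\perp$ remain independent standard Gaussian symmetric matrices.

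Write $G=\sum_iw_iA_i$ with $w_i=\omega_iy_i/m$. Then $\frac1m\sum_i\omega_iy_i^2=\langle w,y\rangle=\langle G,X^\star\rangle=1$. As $|y_i|\ge\tau$ on the support, $\omega_i\le1/(p_1\tau^2)$. The vectors $y,z$ have Euclidean norm $O(\sqrt m)$ and entries $O(\sqrt\ell)$. Hence
$$\|w\|\asymp m^{-1/2},\qquad\|w\|_\infty/\|w\|^2\le C\sqrt\ell,\qquad\langle w,z\rangle=1-\mu\operatorname{tr}Y\in[\tfrac12,1].$$
Let $z_\perp$ be the projection of $z$ onto $w^\perp$. It agrees with $z$ outside $\mathcal I$. Since $\mathcal A(Y)$ is independent of $y$, the law of large numbers gives $\sum_{i\notin\mathcal I}z_i^2\ge cm$. Thus
$$\|z_\perp\|\asymp\sqrt m,\qquad\|z_\perp\|_\infty\le C\sqrt\ell. \tag{B.1}$$

*Choosing the window.* The matrix $G$ preserves $\mathcal V^\perp$. There it is a scaled GOE matrix whose semicircle has radius comparable to $\ell^2\mu$. The Kolmogorov distance between its spectral distribution and that semicircle is $O(d^{-1/2})$ in probability [17]. Therefore the number $k$ of its eigenvalues in $[\mu(1-1/\ell),\mu(1+1/\ell)]$ satisfies $k\asymp d/\ell^3$.

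Condition also on $G$. Use the corresponding eigenvectors to identify the symmetric matrices on their span with $\mathbb S^k$. For $E\in\mathbb S^k$,
$$\mathcal A(E)=\frac{\langle G,E\rangle}{\|w\|^2}\,w+\Gamma E, \tag{B.2}$$
where $\Gamma:\mathbb S^k\to w^\perp$ is a standard Gaussian linear map.

Let $\Gamma_{\rm d}$ and $\Gamma_{\rm o}$ be the independent restrictions of $\Gamma$ to diagonal and off-diagonal matrices. We have $k\le m$ and $k^2\ge cm\ell^2$. So $\|\Gamma_{\rm d}\|\le C\sqrt m$, and $\Gamma_{\rm o}$ is onto with all singular values comparable to $k$ [16].

*The interpolant.* Define
$$\beta=\frac{\langle w,z\rangle}{\langle G,I_k\rangle}\asymp\frac1{\mu k},\qquad E_{\rm o}=\Gamma_{\rm o}^+(z_\perp-\beta\Gamma_{\rm d}I_k),\qquad E=\beta I_k+E_{\rm o},\qquad\bar X=Y+E,$$
where $\Gamma_{\rm o}^+$ is the pseudo-inverse. By (B.2), $\mathcal A(E)=z$, so $\bar X$ interpolates. Moreover,
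$$\|\beta I_k\|_F\le C\ell^{3.5}\sqrt m/d\le C\ell^{-1/2},\qquad\|E_{\rm o}\|_F\le C\sqrt m/k\le C\ell^3\sqrt m/d.$$
By rotation invariance of $\Gamma_{\rm o}$ on its domain, $E_{\rm o}$ has a uniformly random direction among off-diagonal matrices. Hence
$$\|E_{\rm o}\|\le C\|E_{\rm o}\|_F/\sqrt k\le C\ell^{-1/2}\beta.$$
So $E$ is positive definite on the window, which proves (a). The image of the differential of $U\mapsto UU^\top$ at $\bar X^{1/2}$ then contains $\mathbb S^k$. By (B.2), $\mathcal A$ maps $\mathbb S^k$ onto $\mathbb R^m$. This proves (b).

*The path.* On $\mathbb S^k$, define $\mathcal D(E')=(GE'+E'G)/(2\mu)-E'$. This map preserves the diagonal and off-diagonal subspaces, and it has norm at most $1/\ell$. For $t<0$ and $x=-2\mu t$, let
$$X(t)=e^{tG}\bar Xe^{tG}=e^{-x}\big(Y+e^{-x\mathcal D}E\big).$$
This path has the required endpoints. We claim that
$$\|\mathcal A(\mathcal D^jE)\|_\infty\le C\sqrt{j\ell}\;\ell^{-j}\le C\ell^{-1/2}\qquad\text{for all }j\ge1. \tag{B.3}$$

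The first term in (B.2) obeys this bound because $|\langle G,\mathcal D^jE\rangle|\le\ell^{-j}$. The second term is $v_j=\Gamma\mathcal D^jE\in w^\perp$, which has $\|v_j\|\le C\sqrt m\,\ell^{-j}$. By (B.1), its component along $z_\perp$ also obeys the bound.

For the remaining component, let $O$ be an orthogonal map of $\mathbb R^m$ that fixes $w$ and $z$. Replacing $\Gamma$ by $O\Gamma$ preserves its law, leaves $E$ unchanged, and sends $v_j$ to $Ov_j$. So this component has a uniformly random direction in $\{w,z\}^\perp$. Its entries are at most $C\sqrt{j\ell/m}\,\|v_j\|$, except with probability $2md^{-4j}$. A union bound over $j$ proves (B.3).

Expanding $e^{-x\mathcal D}$ and using (B.3), we obtain uniformly in $i$ and $t<0$,
$$\rho_i(X(t))=(1-e^{-x})\big(y_i+O(\ell^{-1/2})\big).$$
Since $|y_i|\ge\tau$ on $\mathcal I$, property (S) shows that the weights $\omega_iy_i/\rho_i(X(t))$, taken to be zero outside $\mathcal I$, are admissible. They produce exactly $G$, which proves (c). ∎

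### B.5 Proof of Proposition 5.5

All constants here may depend on the data. The update of $X_t$ does not depend on its factorization, so we may start from its square root.

Cycle through the $m$ cyclic intervals of length $\lceil pm\rceil$ in $[m]$. These contain each example equally often. Let $D$ be the differential of $U\mapsto\mathcal A(UU^\top)$ at the start of a cycle. Near $\bar X^{1/2}$, one cycle gives
$$U\mapsto U+\tfrac\eta2D^\top\rho+O(\eta^2\|\rho\|),\qquad\rho\mapsto\big(I-\tfrac\eta2DD^\top\big)\rho+O(\eta^2\|\rho\|).$$
By (b), $DD^\top\succeq\lambda I$ on a neighborhood of $\bar X^{1/2}$, for some $\lambda>0$. For small $\eta$, the residual therefore contracts by a factor $1-\lambda\eta/4$ per cycle.

The total length of the trajectory is then at most a constant times the initial residual, uniformly in $\eta$. If $\mathcal N$ is small enough, the trajectory stays in that neighborhood and in the given ball, and it converges to an interpolant. ∎

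## Appendix C: Properties of Gaussian Batches

**Proof of Lemma 2.1.** For a unit $T\perp\Delta$, the variables $g=\langle A_1,\Delta\rangle$ and $g'=\langle A_1,T\rangle$ are independent standard normals. For $Z\in\mathcal Z_p(\Delta)$ we have $\langle Z,T\rangle=\mathbb E[\omega gg']$ and $\langle Z,\Delta\rangle=\mathbb E[\omega g^2]\in[c,1/p]$. So the angle between $Z$ and $\Delta$ is at most $\phi_p$.

A maximizing weight $\omega(g,g')$ exists by weak compactness. It gives an element of $\operatorname{span}(\Delta,T)$ at angle exactly $\phi_p$. Mixing it with $\omega=1$ gives all smaller angles.

Let $p<p'$. Mixing a $p$-weight with the constant 1, with coefficient $(1/p-1/p')/(1/p-1)$ on the constant, gives a $p'$-weight. This proves continuity. Conversely, an optimal $p'$-weight has mass on $\{gg'<g^2\tan\phi_{p'}\}$. Removing a little of that mass and renormalizing gives a $p$-weight with a larger ratio. This proves strict monotonicity. Weights supported on $\{0<g<\varepsilon,\ g'>1\}$ show that $\delta(0+)=1$.

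As $\theta=1-p\to0$, we have $\mathbb E[\omega g^2]\to1$ uniformly in $\omega$. The numerator is maximized by deleting the lowest $\theta$-fraction of $gg'$. Since $\mathbb P(gg'<-x)=e^{-x(1+o(1))}$, the maximum is asymptotic to $\theta\log(1/\theta)$. ∎

**Proof of Lemma 2.2.** The unit ball dual to $\|\cdot\|_\circ$ is
$$\mathcal T=\operatorname{conv}\{\pm vv^\top,\ \pm I/\sqrt d:\ \|v\|=1\}.$$
Let $\mathcal U$ be the union of $\mathcal T$ and the set of matrices $\Delta$ in the statement. It lies in the Frobenius unit ball and has Gaussian width $O(\sqrt d)$.

For $\Delta,T\in\mathcal U$, let $W(\Delta,T)$ be the 2-Wasserstein distance between the empirical law of the pairs $(\langle A_i,\Delta\rangle,\langle A_i,T\rangle)$ and their Gaussian law. These pairs are images of standard planar Gaussians under a linear map of norm at most $\sqrt2$. Hence $\mathbb EW\to0$ as $m\to\infty$, uniformly in $\Delta,T$ and $d$. Also, $W$ is $\sqrt{2/m}$-Lipschitz in the data. For fixed $\zeta>0$ and large $m$, Gaussian concentration gives $\mathbb P(W>\zeta)\le e^{-\zeta^2m/16}$.

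We now use two standard inequalities [16]. By Sudakov's inequality, $\mathcal U$ has a Frobenius $\zeta$-net of size $e^{Cd/\zeta^2}$. By Chevet's inequality,
$$\mathbb E\sup\big\{\|\mathcal A(T-T')\|:\ T,T'\in\mathcal U,\ \|T-T'\|_F\le\zeta\big\}\le C\big(\zeta\sqrt m+\sqrt d\big).$$
This supremum is $\zeta$-Lipschitz in the data. When $m/d$ is large enough, concentration and a union bound over pairs in the net give $\sup W\le C\zeta$ with probability at least $1-e^{-cm}$. In particular $\|\mathcal A(T)\|\le2\sqrt m$ on $\mathcal T$, which gives (b) by duality.

For (a), take an optimal coupling of the empirical pair $(\hat g,\hat h)$ with the Gaussian pair $(g,h)$. Then $\mathbb E|\hat g\hat h-gh|\le C\zeta$. The support functions of $\widehat{\mathcal Z}_q(\Delta)$ and $\mathcal Z_q(\Delta)$ at $T$ are $\max\mathbb E[\omega\hat g\hat h]$ and $\max\mathbb E[\omega gh]$. By taking conditional expectations, both maxima may be taken over all $q$-weights on the coupling space. They therefore differ by at most $C\zeta/p$.

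The Hausdorff distance is the supremum of this difference over $T\in\mathcal T$. Choose $\zeta$ small. ∎
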